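# Sharp limits of warm-start and early stopping for AUC and accuracy variable importance

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable importance (VI) is the predictive skill lost when a set of features is removed. Sun and Raskutti estimate it by warm-starting the reduced model at the full model and stopping gradient descent early. They derive root-$N$ inference for squared error and state that it extends to the area under the ROC curve (AUC) and to accuracy. We show that this extension fails, even under the standard margin conditions, and we determine what is possible. For kernels with capacity exponent $b<1$, the minimax rate for AUC importance is $N^{-1/2}+(N\log N)^{-4/(4+5b)}$. The upper bound holds for general kernels and unknown designs, and the lower bound holds for Sobolev kernels and independent uniform features. For accuracy the second exponent is $2/(2+3b)$. Consequently, for the ReLU neural tangent kernel with $p$ features, AUC importance is root-$N$ estimable if and only if $p\le4$. Even then, stopping at the time that is best for prediction can invalidate Wald intervals. We give a later stopping window that restores them for $p\le3$.

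## 1 Introduction

Black-box predictors are often used to rank or classify cases, and their quality is then reported as an AUC or an accuracy. It is natural to measure the importance of a feature on the same scale. This requires a second model fitted without the feature, which is expensive when there are many features.

Sun and Raskutti (2024) lower this cost by starting the second model at the first and taking a limited number of gradient steps. When the regression functions lie in the reproducing kernel Hilbert space (RKHS) of the algorithm, they obtain $L^2$ error $O_p(N^{-1/4})$. They then use the theory of Williamson et al. (2023) to build Wald intervals. Their Section 4.5 asserts that the conclusion carries over to AUC and accuracy.

For these two measures, however, Williamson et al. require a margin condition and an error rate in the supremum norm. One might hope to close the gap by adding the margin condition and improving the analysis or the algorithm. We show that this is possible only below an explicit capacity threshold.

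The obstruction is a small region where the regression function is nearly flat. The margin condition for AUC allows a region of probability $\sqrt\delta$ on which the function varies by only $\delta$. Misranking this region costs $\delta^2$ in AUC but only $\delta^{5/2}$ in squared error. A function in an RKHS ball can spend its whole norm on oscillations there.

### 1.1 Our contributions

- We prove a lower bound for all estimators of AUC and accuracy importance (Theorem 3). Above the threshold, every estimator fails to be root-$N$ consistent at some fixed distribution with nonzero importance.
- We match this bound, including its logarithm, for general kernels and unknown designs. Up to the threshold, warm-start and early stopping suffice (Theorem 1). Above it, we debias them with a single polynomial (Theorem 2).
- We show that stopping within $T$ steps can leave a bias of order $T^{-4/5}$ for AUC and $T^{-2/3}$ for accuracy, even with an exact full model (Theorem 4). For squared error the bias is at most of order $T^{-1}$.

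| Skill | Rate | Root-$N$ for the ReLU tangent kernel |
|---|---|---|
| Squared error (Sun and Raskutti) | $N^{-1/2}$ | all $p$ |
| AUC | $N^{-1/2}+(N\log N)^{-4/(4+5b)}$ | exactly when $p\le4$ |
| Accuracy | $N^{-1/2}+(N\log N)^{-2/(2+3b)}$ | exactly when $p\le2$ |

### 1.2 Related work

The method of Sun and Raskutti builds on the stopping rule of Raskutti et al. (2014) and the lazy training of Gao et al. (2022). Singh et al. (2026) extend lazy VI to binary outcomes using the log-likelihood, a smooth skill measure. Paillard et al. (2026) relate importance error to excess risk. Karakulev and Singh (2027) give minimax rates for squared-loss importance over finite and VC classes. Ushio et al. (2026) study estimators of the optimal AUC. To our knowledge, the minimax rates for AUC and accuracy importance over an RKHS ball were not known.

Our plug-in analysis follows Audibert and Tsybakov (2007), to whom the accuracy case of Lemma 2 is due. Luedtke and van der Laan (2016) use such inequalities to obtain sufficient conditions for inference on optimal values. Clémençon and Robbiano (2011) analyze plug-in ranking under a margin condition imposed at every level of the score, which rules out the flat region described above.

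Polynomial approximation and moment-matching priors for nonsmooth functionals go back to Lepski et al. (1999) and Cai and Low (2011). They yield an effective sample size $N\log N$ for the $L^1$ norm in white noise (Han et al., 2020) and for the discrete Bayes error (Jiao et al., 2017). Koltchinskii and Li (2023) reduce bias by multiplying independent estimates. We use these ideas. The additional difficulties here are the pairwise functional, the unknown design, and the need for hard instances that satisfy the margin condition at every scale.

## 2 Notation and preliminaries

We observe $N$ independent copies of $(X,Y)$, with $X\in\mathcal X\subset\mathbb R^p$ and $Y\in\{-1,1\}$. Fix a nonempty proper subset $I\subset\{1,\dots,p\}$. Let $X^{(I)}\in\mathcal X$ be $X$ with the coordinates in $I$ replaced by known constants. In our examples these constants are the means. Define
$$f_0(X)=\mathbb E[Y\mid X],\qquad f_{0,-I}(X^{(I)})=\mathbb E[Y\mid X^{(I)}].$$
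We write $(Z,f)$ for either $(X,f_0)$ or $(X^{(I)},f_{0,-I})$, and $\|\cdot\|_2$ for the $L^2$ norm under the law of $Z$.

With $(Z',Y')$ an independent copy of $(Z,Y)$, the following notation covers both skill measures.

| | $W$ | $\Delta g$ | $\Delta Y$ | $q$ |
|---|---|---|---|---|
| AUC | $(Z,Z')$ | $g(Z)-g(Z')$ | $Y-Y'$ | $5/2$ |
| Accuracy | $Z$ | $g(Z)$ | $Y$ | $3$ |

Put $J(g)=\mathbb E[\Delta Y\operatorname{sgn}\Delta g]$ and $\omega=\mathbb E|\Delta Y|$. Thus $\omega=1-(\mathbb EY)^2$ for AUC and $\omega=1$ for accuracy. With ties counted as one half, the skill of a score $g$ is $\frac12+J(g)/(2\omega)$. Since $J(g)=\mathbb E[\Delta f\operatorname{sgn}\Delta g]$, the excess risk $\mathcal R(g)=J(f)-J(g)$ is nonnegative, and
$$\mathrm{VI}=\frac{\mathbb E|\Delta f_0|-\mathbb E|\Delta f_{0,-I}|}{2\omega}.\tag{1}$$

We write $\mathbb E_W$ for integration over $W$ alone. Constants $C,c>0$ depend only on the parameters of our assumptions and, for Sobolev kernels, on the kernel.

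### 2.1 Reproducing kernel Hilbert spaces

Let $\mathbb K$ be a measurable kernel with $\mathbb K(x,x)\le1$ and separable RKHS $\mathcal H$. Put $k_z=\mathbb K(\cdot,z)$ and $\Sigma=\mathbb E[k_Z\otimes k_Z]$. Then $\|u\|_2=\|\Sigma^{1/2}u\|_{\mathcal H}$ and $\|u\|_\infty\le\|u\|_{\mathcal H}$.

We call $\mathbb K$ a *Sobolev kernel of order* $s>p/2$ if $\mathcal X=\Omega:=[-\frac12,\frac12]^p$ and $\mathcal H=H^s(\Omega)$ with equivalent norms.

## 3 Algorithm: warm-start, early stopping and debiasing

Take $N$ even, and split the data into a training half and a test half. A *test average* runs over test points for accuracy and over ordered pairs of distinct test points for AUC. Let $\widehat\omega$ be the larger of $1/2$ and the test average of $|\Delta Y|$.

**Warm-start and early stopping.** On $n$ training points, kernel gradient descent is
$$f^{(\tau+1)}=f^{(\tau)}+\frac1n\sum_{i=1}^n\bigl(Y_i-f^{(\tau)}(Z_i)\bigr)k_{Z_i}.$$
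Run $T$ steps from zero with $Z=X$ to obtain $\widehat f_0$. Then run $T$ steps from $\widehat f_0$ on the same points with $Z=X^{(I)}$ to obtain $\widehat f_{-I}$.

The plug-in estimator $\widehat{\mathrm{VI}}_T$ uses $n=N/2$. In (1), it replaces $\omega$ by $\widehat\omega$ and each $\mathbb E|\Delta f|$ by the test average of $\Delta Y\operatorname{sgn}\Delta\widehat f$.

**Debiasing.** For an odd integer $L$, define
$$S(u)=c_L\int_0^u\left(\frac{\sin(L\arcsin(v/6))}{v}\right)^4dv=\sum_k s_ku^k,$$
where $c_L$ makes $S(6)=1$. This is an odd polynomial of degree less than $4L$ that approximates the sign function.

Cut the training half into $B=\lfloor N/(2T)\rfloor$ blocks of size $n=T$, and run the procedure above on each block. For either model, call the fits $\widehat f^{\,1},\dots,\widehat f^{\,B}$. The estimator $\widehat{\mathrm{VI}}^{\rm db}$ replaces $\operatorname{sgn}\Delta\widehat f$ by
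$$\widehat S=\sum_k s_k\binom Bk^{-1}\sum_{j_1<\dots<j_k}\Delta\widehat f^{\,j_1}\cdots\Delta\widehat f^{\,j_k}.$$

## 4 Theoretical guarantees

We impose the following assumptions on both pairs $(Z,f)$.

**Assumption 1.** $\|f\|_{\mathcal H}\le R$ and $|\mathbb EY|\le1/2$.

**Assumption 2.** For some $A\ge1$ and $b\in(0,1]$, almost surely $\langle k_Z,(\Sigma+\lambda)^{-1}k_Z\rangle\le A\lambda^{-b}$ for all $\lambda\in(0,1]$.

**Assumption 3.** $\mathbb P(|\Delta f|\le t)\le\kappa t$ for all $t>0$.

Let $\mathcal P$ be the class of distributions satisfying all three. Assumption 2 is a standard capacity condition (see Fischer and Steinwart, 2020), and it always holds with $b=1$. Assumption 3 is the margin condition of Williamson et al. (2023, Section 3.2).

### 4.1 Kernel gradient update and error decomposition

Fix $T$, and put $\lambda=1/T$, $D=AT^b$ and $|v|_*=\|(\Sigma+\lambda)^{-1/2}v\|_{\mathcal H}$. Then $|k_Z|_*^2\le D$ almost surely. Let $\widehat\Sigma$ be the empirical version of $\Sigma$, and define
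$$\xi=\frac1n\sum_i(Y_i-f(Z_i))k_{Z_i},\qquad G_\tau(x)=\sum_{t<\tau}(1-x)^t.$$
The iterates satisfy
$$f^{(\tau)}-f=(1-\widehat\Sigma)^\tau(f^{(0)}-f)+G_\tau(\widehat\Sigma)\xi.\tag{2}$$
The first lemma accounts for the dependence of the warm start on the training labels.

**Lemma 1 (Error decomposition).** The event $\mathcal E=\{\Sigma+\lambda\preceq2(\widehat\Sigma+\lambda)\}$ satisfies $\mathbb P(\mathcal E^c)\le CDe^{-cn/D}$. For either fit, $\|\widehat f-f\|_{\mathcal H}\le CT$ and $\widehat f-f=e_0+e_1+e_2$, where the following hold for all $v\in\mathcal H$ and $\tau\le T$.

(a) On $\mathcal E$, $\|(\Sigma+\lambda)^{1/2}e_0\|_{\mathcal H}^2\le C/T$ and $\|G_\tau(\widehat\Sigma)v\|_2\le4|v|_*$.

(b) Each of $e=e_1,\ e_2,\ G_\tau(\widehat\Sigma)\xi$ satisfies
$$\mathbb P(\mathcal E,\ |\langle e,v\rangle|\ge t)\le2\exp(-cnt^2/|v|_*^2).$$

For the reduced fit, Assumption 2 is needed only for $Z=X^{(I)}$.

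**Lemma 2 (From squared error to skill).** For every square-integrable $e$,
$$\mathbb E\bigl[|\Delta f|\,\mathbf 1\{|\Delta f|\le|\Delta e|\}\bigr]\le C\|e\|_2^{4/q}.$$

### 4.2 Stopping rule and general bounds

**Theorem 1 (Early stopping).** For $1\le T\le N^{4/5}$,
$$\sup_{\mathcal P}\mathbb E|\widehat{\mathrm{VI}}_T-\mathrm{VI}|\le C\left(T^{-2/q}+\frac{T^b}N+N^{-1/2}\right).$$
If also $N^{q/4}\ll T\ll N^{1/(2b)}$, then $\widehat{\mathrm{VI}}_T$ differs by $o_p(N^{-1/2})$ from the estimator that uses the true regression functions on the test half. It therefore has the same centered normal limit.

This window is nonempty exactly when $qb<2$. For $qb>2$, the best bound that Theorem 1 gives is $N^{-2/(2+qb)}$. Debiasing improves it to
$$\rho_N=(N\log N)^{-2/(2+qb)}.$$

**Theorem 2 (Debiased early stopping).** Let $2/q<b<1$ and $\delta=(c_0N\log N)^{-1/(2+qb)}$, where $c_0>0$ is a sufficiently small constant. Let $T=\lceil\delta^{-q}\rceil$, and let $L$ be the least odd integer exceeding $1/\delta$. For all large $N$,
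$$\sup_{\mathcal P}\mathbb E|\widehat{\mathrm{VI}}^{\rm db}-\mathrm{VI}|\le C\rho_N.$$

### 4.3 Lower bound for all estimators

**Theorem 3 (Minimax rate).** Let $\mathbb K$ be a Sobolev kernel with $p\ge2$ and $p/2<s<p/2+1$. Let $b=p/(2s)$, and let $A,R,\kappa$ be sufficiently large constants.

(i) As $N\to\infty$,
$$\inf_{\widehat{\mathrm{VI}}}\ \sup_{\mathcal P}\ \mathbb E|\widehat{\mathrm{VI}}-\mathrm{VI}|\asymp N^{-1/2}+\rho_N.$$

(ii) Suppose $qb>2$. For every sequence of estimators and every positive sequence $a_N\to0$, there is a single $P\in\mathcal P$ with $\mathrm{VI}>0$ such that
$$\limsup_{N\to\infty}\ \mathbb P\bigl(|\widehat{\mathrm{VI}}_N-\mathrm{VI}|\ge a_N\rho_N\bigr)\ge1/4.$$

Both lower bounds hold with $X$ known to be uniform on $\Omega$.

The case $p=2$ already covers every $b\in(1/2,1)$, so Theorem 2 is sharp throughout its range.

### 4.4 Neural networks

Consider a fully connected ReLU network with at least two hidden layers and normalized input $(x,1)/\|(x,1)\|\in\mathbb S^p$. Its neural tangent kernel has RKHS $H^{(p+1)/2}(\mathbb S^p)$ (Bietti and Bach, 2021; Chen and Xu, 2021). The input map is a smooth chart. After scaling, we therefore have a Sobolev kernel on $\Omega$ with $s=(p+1)/2$ and $b=p/(p+1)$.

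**Corollary 1.** For this kernel, the minimax rate is $N^{-1/2}$ for AUC when $p\le4$ and for accuracy when $p=2$. Otherwise it is
$$(N\log N)^{-\frac{4(p+1)}{9p+4}}\ \text{ for AUC},\qquad (N\log N)^{-\frac{2(p+1)}{5p+2}}\ \text{ for accuracy},$$
and no estimator is root-$N$ consistent at every $P\in\mathcal P$ with $\mathrm{VI}>0$.

The last statement is Theorem 3(ii) with $a_N=1/\log N$. It applies to networks of any width and any stopping rule, so it disproves the extension asserted by Sun and Raskutti.

The next result shows that the first term in Theorem 1 is also necessary.

**Theorem 4 (Stopping too early).** Take the same kernel, $p\ge2$, $I=\{p\}$ and $b_I=(p-1)/p$, with $A,R,\kappa$ sufficiently large. Give the plug-in procedure the exact full model, $\widehat f_0=f_0$. Suppose $T\to\infty$ and $T^{2/q+b_I}\log N=o(N)$. There are distributions $P_N\in\mathcal P$, with $X$ uniform, under which the reduced iterates satisfy
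$$\mathbb P\Bigl(\min_{\tau\le T}\mathcal R(f^{(\tau)})\ge cT^{-2/q}\Bigr)\to1.$$
Hence any stopping time $\widehat\tau\le T$ that does not use the test half gives $\widehat{\mathrm{VI}}-\mathrm{VI}\ge cT^{-2/q}-O_p(N^{-1/2})$.

Counted with multiplicity, the eigenvalues of the reduced kernel decay as $j^{-1/b_I}$. The stopping time that is optimal for prediction is then of order $N^{p/(2p-1)}$ (Raskutti et al., 2014). At that time, the bias in Theorem 4 dominates $N^{-1/2}$ for AUC when $p\ge3$ and for accuracy when $p\ge2$.

For example, take AUC with $p=3$. Stopping at order $N^{3/5}$ can leave a bias of order $N^{-12/25}$, whereas any $N^{5/8}\ll T\ll N^{2/3}$ gives a centered normal limit.

## 5 Proofs

The lemmas are proved in the appendix.

### 5.1 General upper bounds

The test average of a function $H$ has variance at most $C\,\mathbb EH^2/N$. In particular, $\mathbb E|\widehat\omega-\omega|\le CN^{-1/2}$. It therefore suffices to estimate $J(f)=\mathbb E|\Delta f|$ for each model.

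#### 5.1.1 Proof of Theorem 1

If $\Delta\widehat f$ and $\Delta f$ have different signs, then $|\Delta f|\le3|\Delta e_j|$ for some $j$. Hence
$$\mathcal R(\widehat f)\le2\sum_{j=0}^2\mathbb E_W\bigl[|\Delta f|\mathbf 1\{|\Delta f|\le3|\Delta e_j|\}\bigr].$$
On $\mathcal E$, the term $j=0$ is at most $CT^{-2/q}$ by Lemmas 1(a) and 2.

For $j=1,2$, apply Lemma 1(b) with $v=k_z$ or $v=k_z-k_{z'}$, so that $|v|_*^2\le4D$. The expectation of each term on $\mathcal E$ is at most
$$2\,\mathbb E\bigl[|\Delta f|e^{-cN(\Delta f)^2/D}\bigr]\le CD/N.$$
The last step splits the range of $|\Delta f|$ at multiples of $\sqrt{D/N}$ and uses Assumption 3. Since $\mathbb P(\mathcal E^c)\le CNe^{-cN^{1/5}}$, we get $\mathbb E\mathcal R(\widehat f)\le C(T^{-2/q}+T^b/N)$. Adding the test error proves the first claim.

For the second claim, condition on the training half and put $H=\Delta Y(\operatorname{sgn}\Delta\widehat f-\operatorname{sgn}\Delta f)$. Its mean is $-\mathcal R(\widehat f)=o_p(N^{-1/2})$. For every $t>0$, its second moment is at most $16(\kappa t+\mathcal R(\widehat f)/t)$, so the second moment is $o_p(1)$. The test average of $H$ is therefore $o_p(N^{-1/2})$.

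The estimator based on the true functions is asymptotically normal by the central limit theorem for bounded U-statistics and the delta method. ∎

#### 5.1.2 Proof of Theorem 2

Until the last step, constants do not depend on $c_0$. We have $B/L\asymp\delta^{q-1-qb}/(c_0\log N)\to\infty$, because $qb>2\ge q-1$. So $\deg S\le B/2$ and $BT\ge N/4$ for large $N$.

**Lemma 3.** For $|u|\le3$ and $k\ge1$, we have $|S(u)|\le1$ and
$$|S(u)-\operatorname{sgn}u|\le\frac{C}{(1+L|u|)^3},\qquad |S^{(k)}(u)|\le(CL)^k,\qquad |uS^{(k)}(u)|\le C^kL^{k-1}.$$

*One block.* Since $n=T$ and $b<1$, $\mathbb P(\mathcal E^c)$ decays faster than any power of $T$. Also $\|v\|_{\mathcal H}^2\le2|v|_*^2$. Lemma 1 therefore gives
$$\mathbb E\langle\widehat f-f,v\rangle^2\le C|v|_*^2/T\qquad(v\in\mathcal H).\tag{3}$$
Put $\bar f=\mathbb E\widehat f$, $\mu=\Delta\bar f$ and $\zeta_j=\Delta\widehat f^{\,j}-\mu$. Taking the supremum over $|v|_*\le1$ in (3) gives $\|\bar f-f\|_2^2\le C/T$. Taking $v=k_z$ shows that, for almost every $W$ and large $N$, we have $|\mu|\le3$ and $\mathbb E[\zeta_j^2\mid W]\le CD/T$.

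For square-integrable $\phi(W)$, the functional $u\mapsto\mathbb E_W[\phi\,\Delta u]$ is represented by some $v$ with $|v|_*\le2\|\phi\|_2$. Condition on blocks $2,\dots,k$ and apply (3) to the first block. This yields
$$\mathbb E\bigl(\mathbb E_W[\phi\,\zeta_1\cdots\zeta_k]\bigr)^2\le\frac CT\left(\frac{CD}T\right)^{k-1}\|\phi\|_2^2.\tag{4}$$

*Expansion.* We have
$$\widehat S=\sum_{k\ge0}\frac{S^{(k)}(\mu)}{k!}\binom Bk^{-1}\sum_{j_1<\dots<j_k}\zeta_{j_1}\cdots\zeta_{j_k}.$$
Indeed, both sides are symmetric, are affine in each $\zeta_j$, and agree when all the $\zeta_j$ are equal. Products over distinct index sets are orthogonal, and $\mathbb E[\widehat S\mid W]=S(\mu)$.

*Bias.* The absolute bias is $\mathbb E[|\Delta f|-\Delta f\,S(\mu)]$. The set where $|\Delta f|\le2|\mu-\Delta f|$ contributes at most $CT^{-2/q}$ by Lemma 2.

Elsewhere, $\mu$ has the sign of $\Delta f$ and $|\mu|\ge|\Delta f|/2$. The integrand is then at most $C|\Delta f|(1+L|\Delta f|)^{-3}$. A dyadic decomposition and Assumption 3 bound its mean by $CL^{-2}$. The bias is thus at most $C\delta^2$.

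*Variance.* For $k\le B/2$ we have $(k!)^{-2}\binom Bk^{-1}\le(2/B)^k/k!$. Lemma 3 and $L\le C\sqrt T$ give
$$\|\Delta f\,S^{(k)}(\mu)\|_2\le C^kL^{k-1}+2\|f-\bar f\|_2(CL)^k\le C^kL^{k-1}.$$
By orthogonality and (4),
$$\operatorname{Var}\bigl(\mathbb E_W[\Delta f\,\widehat S]\bigr)\le\frac CN\sum_{k\ge1}\frac{(CL^2D/N)^{k-1}}{k!}\le\frac CNe^{CL^2D/N}.$$
Orthogonality at fixed $W$ likewise gives $\mathbb E\widehat S^2\le e^{CL^2D/N}$. So the test average adds variance at most $CN^{-1}e^{CL^2D/N}$.

Finally, $L^2D/N\le Cc_0\log N$, so the total variance is at most $CN^{-1+Cc_0}$. Since $4/(2+qb)<1$, this is $O(\rho_N^2)$ when $c_0$ is small. ∎

### 5.2 Lower bound for all estimators

#### 5.2.1 Uniform design

Relabel so that $1\notin I$ and $p\in I$. Let $P_f$ be the law with $X$ uniform on $\Omega$ and $\mathbb E[Y\mid X]=f(X)$. Its reduced regression function is $\Pi f=\int f\,dx_I$, and $\Pi$ is bounded on $H^s(\Omega)$.

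The Gagliardo–Nirenberg inequality $\|u\|_\infty\le C\|u\|_2^{1-b}\|u\|_{H^s}^b$ gives
$$u(z)^2\le C\lambda^{-b}\bigl(\|u\|_2^2+\lambda\|u\|_{\mathcal H}^2\bigr),$$
which is Assumption 2 for $X$. Restriction to $\{x_I=0\}$ maps $H^s$ boundedly into $H^{s-|I|/2}$. So Assumption 2 holds for $X^{(I)}$ with exponent $b_I=(p-|I|)/(2s-|I|)\le b$.

For a fixed smooth, compactly supported $\psi$, $h\le1$, and translates with disjoint supports, scaling and interpolation between integer orders give
$$\Bigl\|\sum_j\theta_j\psi\bigl((\cdot-x_j)/h\bigr)\Bigr\|_{\mathcal H}^2\le Ch^{p-2s}\sum_j\theta_j^2.\tag{5}$$

To track the margin, let $\mu$ be the image under $f$ of Lebesgue measure on a set $E$. Define
$$\mathcal M(f;E)=\begin{cases}\text{the $L^2(\mathbb R)$ norm of the density of }\mu&\text{for AUC},\\ \sup_{t>0}\mu([-t,t])/t&\text{for accuracy},\end{cases}$$
where the first value is infinite if there is no density. This quantity is monotone and subadditive in $E$. Write $\mathcal M(f)=\mathcal M(f;\Omega)$. Assumption 3 holds with $\kappa=2\mathcal M(f)^2$ for AUC and $\kappa=\mathcal M(f)$ for accuracy.

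We use two tools to bound $\mathcal M$. The first is the *slope bound*: if a partial derivative of $f$ is at least $\gamma>0$ on a cube of side $r$, the image measure of that cube has density at most $r^{p-1}/\gamma$.

The second handles arbitrary oscillations by adding a small random affine function. Its AUC case adapts the averaging argument of Kaufman (1968). Put $\ell_a(y)=a_0+\sum_ia_iy_i$.

**Lemma 4.** Let $p\ge2$ and $\gamma>0$, and let $\phi$ be measurable on $E=z+[-r,r]^p$. If $a$ is uniform on $[-1,1]^{p+1}$, then with probability at least $0.99$,
$$\mathcal M\bigl(\phi+\gamma\ell_a((\cdot-z)/r);E\bigr)\le Cr^p\gamma^{2-q}.$$

Fix a smooth $\psi\not\equiv0$ with $|\psi|\le1$ that is supported in the interior of $\Omega$ and odd in $x_p$. The next lemma uses the classical fact that distinct characteristic functions can agree on an interval (Feller, 1971, Chapter XV).

**Lemma 5.** There are probability densities $\nu_0,\nu_1$ on $\mathbb R$, decaying faster than any power, with the following properties.

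(a) Let $\Xi=\theta\psi(U)$, with $\theta\sim\nu_i$ and $U$ independent and uniform on $\Omega$. Let $\Xi'$ be an independent copy. Put $\Gamma_i=\mathbb E|\Xi-\Xi'|$ for AUC and $\Gamma_i=\mathbb E|\Xi|$ for accuracy. Then $\Gamma_1>\Gamma_0$.

(b) Given $\theta$, let finitely many independent signs have means $c_l+\theta u_l$. Suppose $\sum_lu_l^2\le\alpha$ and all means lie in $[-\frac12,\frac12]$ for $|\theta|\le\Theta$, where $\Theta\ge1$. Draw $\theta$ from $\nu_0$ or $\nu_1$ conditioned on $[-\Theta,\Theta]$. For every $j$, the two resulting laws of the signs are within total variation distance $Ce^{-1/(4\alpha)}+C_j\Theta^{-j}$.

#### 5.2.2 A local construction

Put $g_*(x)=(x_1+x_p)/4$.

**Proposition 1.** Suppose $qb>2$. Let $g$ be smooth, with $\|g\|_\infty<1/2$ and $\mathcal M(g)<\infty$. Suppose $g=g_*$ near an interior point $z$ with $g_*(z)=0$. For every $\gamma>0$ there is $c_\gamma>0$ with the following property. For all large $N$ and every estimator, some smooth $f$ with $\|f\|_\infty<1/2$ equals $g$ outside the ball $B(z,\gamma)$ and satisfies
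$$\|f-g\|_{\mathcal H}\le\gamma,\qquad\mathcal M(f)\le\mathcal M(g)+\gamma,\qquad\|\partial_1\Pi(f-g)\|_\infty\le\gamma,\tag{6}$$
$$\mathbb P_f\bigl(|\widehat{\mathrm{VI}}-\mathrm{VI}|\ge c_\gamma\rho_N\bigr)\ge1/3.$$

*Proof.* Fix $\varepsilon>0$ with $16(p+1)\varepsilon\le\min(\Gamma_1-\Gamma_0,\frac12)$. For a constant $\eta\in(0,1]$ chosen below, set
$$\delta=(16N\log N)^{-1/(2+qb)},\qquad m=r^p=\eta\delta^{q-2}.$$
Then $r\to0$ and $\delta/r\to0$. Write $y=(x-z)/r$. Let $Q$, $2Q$ and $4Q$ be the cubes centered at $z$ with sides $r$, $2r$ and $4r$.

Divide $Q$ into $M$ cubic cells with centers $x_j$ and side $h\in[\frac12\delta^{q/(2s)},\delta^{q/(2s)}]$. Both $M\asymp\eta\delta^{q-2-qb}$ and $Nh^p\asymp\delta^{-2}/\log N$ grow polynomially in $N$. In particular, $M\le N$ for large $N$.

Let $\chi(y)=\prod_i\chi_1(y_i)$. Here $\chi_1$ is smooth, even, nonincreasing on $[0,\infty)$, supported in $[-1,1]$, and equal to $1$ exactly on $[-\frac12,\frac12]$. Define
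$$f_{a,\theta}(x)=g(x)\bigl(1-\chi(y)\bigr)+\varepsilon\delta\,\ell_a(y)\chi(y/2)+\delta\Psi_\theta(x),\qquad\Psi_\theta(x)=\sum_{j=1}^M\theta_j\psi\Bigl(\frac{x-x_j}h\Bigr).$$
The three terms flatten $g$ on $Q$, restore the margin, and add oscillations.

Under prior $i\in\{0,1\}$, draw $a$ uniformly from $[-1,1]^{p+1}$. Independently, draw the $\theta_j$ i.i.d. from $\nu_i$ conditioned on $|\theta_j|\le\delta^{-1/2}$. The conditioning changes the joint law by $o(1)$ in total variation. It also ensures $\|f_{a,\theta}\|_\infty<1/2$ for large $N$.

*Step 1: the constraints (6).* On $4Q$ we have $g(x)=rg_*(y)$. So (5) gives
$$\|f_{a,0}-g\|_{\mathcal H}\le C(r+\delta)r^{p/2-s}\to0,$$
because $s<p/2+1$. It also gives $\|\delta\Psi_\theta\|_{\mathcal H}^2\le C\eta M^{-1}\sum_j\theta_j^2$, which is at most $C\eta$ with probability tending to one.

For the margin, split $\Omega$ into three parts.

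- Outside $4Q$ we have $f_{a,\theta}=g$, which contributes at most $\mathcal M(g)$.
- On $4Q\setminus2Q$, $f_{a,\theta}$ agrees with $g_*+\varepsilon\delta\ell_a(y)\chi(y/2)$. This function has $\partial_1\ge1/8$ throughout $4Q$, so the contribution is $o(1)$ by the slope bound.
- On $2Q$, Lemma 4, applied conditionally on $\theta$, bounds the contribution by $Cm(\varepsilon\delta)^{2-q}\le C\eta$ with probability at least $0.99$.

Since $\psi$ is odd in $x_p$, we have $\Pi\Psi_\theta=0$. The function $f_{a,0}-g$ has bounded gradient and support in $4Q$. Hence $\|\partial_1\Pi(f_{a,\theta}-g)\|_\infty\le Cr$.

Fix $\eta$ small in terms of $\gamma$. Then (6) holds with probability at least $0.99-o(1)$ under either prior.

*Step 2: the priors separate VI.* Given $a$, neither $\Pi f_{a,\theta}$ nor $\omega\in[3/4,1]$ depends on $\theta$. By (1), it suffices to study
$$F=\mathbb E|\Delta f_{a,\theta}|-\mathbb E|\Delta f_{a,0}|,$$
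with $(a,\theta)$ held fixed in the expectations. Put $m_\Delta=m^2$ for AUC and $m_\Delta=m$ for accuracy, so that $m_\Delta\ge\eta^2\delta$. We claim that under prior $i$,
$$\left|\frac F{m_\Delta\delta}-\Gamma_i\right|\le4(p+1)\varepsilon+o_p(1).\tag{7}$$

On $Q$ we have $f_{a,\theta}=\delta(\varepsilon\ell_a+\Psi_\theta)$ and $|\ell_a|\le p+1$. For accuracy, (7) follows from the law of large numbers for the $\theta_j$. For AUC, the law of large numbers for V-statistics gives the same bound for the contribution of $Q\times Q$. Pairs with neither point in $Q$ contribute zero.

The remaining pairs contribute
$$2\int_Q\bigl[\Phi(f_{a,\theta})-\Phi(f_{a,0})\bigr],\qquad\text{where }\ \Phi(u)=\int_{\Omega\setminus Q}|u-f_{a,0}|.$$
Let $\Lambda(t)=\sup_a\operatorname{Leb}\{x\notin Q:|f_{a,0}(x)|\le t\}$ and $\beta_a=-\int_{\Omega\setminus Q}\operatorname{sgn}f_{a,0}$. Then
$$|\Phi(u)-\Phi(0)-\beta_au|\le2|u|\Lambda(|u|).$$
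The affine terms cancel because $\int_Q\Psi_\theta=0$. On cell $j$, both functions are bounded by $\delta(1+|\theta_j|)$. The expected absolute contribution of these pairs is therefore at most
$$Cm\delta\int(1+|\theta|)\,\Lambda\bigl((1+|\theta|)\delta\bigr)\,\nu_i(\theta)\,d\theta.\tag{8}$$

Let $w_g\in L^2(\mathbb R)$ be the density of $g(X)$. For $K\ge1$, we treat $\Omega\setminus4Q$ by Cauchy–Schwarz and $4Q\setminus Q$ by rescaling:
$$\Lambda(K\delta)\le\sqrt{2K\delta}\,\|w_g\mathbf 1_{[-K\delta,K\delta]}\|_{L^2}+m\operatorname{Leb}\Bigl\{\tfrac12<\|y\|_\infty\le2:\ |g_*(y)|(1-\chi(y))\le\tfrac{CK\delta}r\Bigr\}.$$
Recall that $m=\eta\sqrt\delta$, and note that $g_*(1-\chi)$ is nonzero almost everywhere on the last region. So $\Lambda(K\delta)/m\to0$ for each fixed $K$. This ratio is also bounded by a multiple of $\sqrt K$, uniformly in $N$. By dominated convergence, (8) is $o(m^2\delta)$. This proves (7).

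By the choice of $\varepsilon$, there is a threshold $t(a)$ such that, with probability tending to one,
$$\mathrm{VI}\le t(a)-c\eta^2\delta^2\ \text{ under prior }0,\qquad\mathrm{VI}\ge t(a)+c\eta^2\delta^2\ \text{ under prior }1.$$

*Step 3: the data do not separate the priors.* Condition on $a$ and the design. With probability tending to one, every cell holds at most $2Nh^p$ points. Labels in different cells are independent, and labels outside $Q$ have the same law under both priors.

Apply Lemma 5(b) in each cell with $\Theta=\delta^{-1/2}$ and $\alpha=2N\delta^{2+qb}=1/(8\log N)$. Each cell contributes $O(N^{-2})$ in total variation, and there are at most $N$ cells. So the joint laws of $a$ and the data under the two priors are at distance $o(1)$.

Now choose the prior by a fair coin. The test that compares $\widehat{\mathrm{VI}}$ with $t(a)$ errs with probability at least $1/2-o(1)$. By Steps 1 and 2, with probability at least $0.49-o(1)$, both (6) and $|\widehat{\mathrm{VI}}-\mathrm{VI}|\ge c\eta^2\delta^2$ hold. Since $\delta^2\asymp\rho_N$, some $f_{a,\theta}$ has the stated properties. ∎

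#### 5.2.3 Proof of Theorem 3

*Part (i).* If $qb\le2$, the upper bound is Theorem 1 with $T=\lceil N^{q/4}\rceil$. Otherwise it is Theorem 2.

For the lower bound $N^{-1/2}$, take $f=x_1/4+tx_p$ with $t\in[1/8,1/4]$. These laws lie in $\mathcal P$ and share $\Pi f$ and $\omega$. By symmetry,
$$\mathbb E|\Delta f|=\mathbb E\max\bigl(|\Delta x_1|/4,\ t|\Delta x_p|\bigr),$$
whose derivative in $t$ is bounded below by a positive constant. The Kullback–Leibler divergence between samples at $t$ and $t'$ is at most $CN(t-t')^2$. Le Cam's two-point method gives the bound.

For the lower bound $\rho_N$, we may assume $qb>2$. Apply Proposition 1 with $g=g_*$, $z=0$ and $\gamma=1/8$. The resulting $f$ has $\partial_1\Pi f\ge1/8$, so $P_f\in\mathcal P$ by (6) and the slope bound.

*Part (ii).* Choose interior zeros $z_1,z_2,\dots$ of $g_*$, with disjoint closed balls around them. Start from $g_0=g_*$ and a small $\gamma_1\le1/16$.

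At stage $k$, apply Proposition 1 to $g_{k-1}$ at $z_k$, with $\gamma_k$ smaller than the radius of the $k$th ball. Take $N_k>N_{k-1}$ so large that the proposition applies and $a_{N_k}\le c_{\gamma_k}/2$. Let $g_k$ be the function it supplies for $\widehat{\mathrm{VI}}_{N_k}$.

Next choose $\gamma_{k+1}\le\gamma_k/2$ so small that changing $g_k$ by $2\gamma_{k+1}$ in supremum norm has two limited effects. It moves VI by at most $c_{\gamma_k}\rho_{N_k}/2$, and it moves the law of $N_k$ observations by at most $1/12$ in total variation. This is possible because both are Lipschitz in that norm.

The $g_k$ converge in $\mathcal H$ to some $f$, with $\|f-g_k\|_{\mathcal H}\le2\gamma_{k+1}$ and $\partial_1\Pi f\ge1/8$. They satisfy Assumption 3 with a common constant, and this passes to the uniform limit. Thus $P_f\in\mathcal P$. Also $\mathrm{VI}(P_f)>0$ when $\gamma_1$ is small, since $\mathrm{VI}(P_{g_*})>0$.

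At each $N_k$, the error under $P_f$ is at least $a_{N_k}\rho_{N_k}$ with probability at least $1/3-1/12=1/4$. ∎

### 5.3 Neural networks: proof of Theorem 4

Here we place the oscillations on the slice $x_p=0$, where the warm start is evaluated.

*Construction.* Write $x=(x',x_p)$ and $d=p-1$. Set $\delta=T^{-1/q}$ and $m=r^d=\delta^{q-2}$, so that $\delta\le r$. Let $D=CT^{b_I}$ be the capacity bound for $X^{(I)}$ from Section 5.2.1.

Divide $Q=[-r/2,r/2]^d$ into $M$ cells with centers $x'_j$ and side $h$, where $h^d\asymp\eta/D$ and $\eta$ is a small constant. Since $b_I\ge1/2$, we have $M\to\infty$.

Let $\psi$ now be a smooth function supported in $(-\frac12,\frac12)^d$, with $|\psi|\le1$, that takes each value $\pm1$ on a set of positive measure. Let $\beta$ be smooth and supported in $[-1,1]$, with $\beta(0)=1$ and $\int\beta=0$. For signs $\sigma_j$, define
$$u(x')=\delta\sum_j\sigma_j\psi\Bigl(\frac{x'-x'_j}h\Bigr),\qquad g(x')=\frac{x_1}4\Bigl(1-\bigl(1-\tfrac\delta r\bigr)\chi(x'/r)\Bigr),$$
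$$f_0(x)=g(x')+\frac{x_p}4+u(x')\beta(x_p/h)+\varepsilon\delta\,\ell_a(x/r),\qquad\varepsilon=\frac1{32(p+1)}.$$
Then $f_{0,-I}=g+\varepsilon\delta\ell_a((x',0)/r)$, and $\widetilde u=f_0-f_{0,-I}$ equals $u$ on the slice.

The cell functions are orthogonal, with squared norms at most $h^d$. For random signs, Bessel's inequality therefore gives
$$\mathbb E_\sigma|\Sigma\widetilde u|_*^2\le\delta^2h^d\int_Q|k_{(x',0)}|_*^2\,dx'\le C\eta m\delta^2.$$
Fix signs for which $|\Sigma\widetilde u|_*^2\le C\eta m\delta^2$. Then fix $a$ by Lemma 4 on the cube $[-r,r]^p$.

*Membership in $\mathcal P$.* We have $\|f_0\|_\infty\le1/2$ for large $N$. Since $s=1+d/2$, scaling in dimension $d$ gives $\|g\|_{\mathcal H}\le C$. By (5), the oscillating term has squared norm at most $C\delta^qh^{-p}\le C\eta^{-p/d}$.

The cube $[-r,r]^p$ contributes $O(r)$ to $\mathcal M(f_0)$. Outside it, $f_0$ agrees with a function having $\partial_p\ge1/8$ on $\Omega$. So $\mathcal M(f_0)\le C$.

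Next, $\partial_1f_{0,-I}\ge\delta/(8r)$ everywhere, because $y_1\partial_1\chi(y)\le0$. The image measure of $2Q$ thus has density at most $Cm/\delta$ and mass $O(m)$. It contributes $O(1)$ to $\mathcal M(f_{0,-I})$ for either skill measure. Outside $2Q$, $f_{0,-I}$ is affine with $\partial_1\ge1/8$. Hence $\mathcal M(f_{0,-I})\le C$.

*The oscillations survive $T$ steps.* By (2), on the slice,
$$f^{(\tau)}=f_{0,-I}+u-G_\tau(\widehat\Sigma)\widehat\Sigma\widetilde u+G_\tau(\widehat\Sigma)\xi.$$
We have $\mathbb P(\mathcal E)\to1$ and $\mathbb E|(\widehat\Sigma-\Sigma)\widetilde u|_*^2\le Dm\delta^2/n=o(m\delta^2)$. By Lemma 1(a), with probability tending to one, the third term has squared $L^2$ norm at most $C\eta m\delta^2$ for all $\tau\le T$.

By Lemma 1(b), at each point of $Q$ the probability that $\mathcal E$ holds and the fourth term exceeds $\delta/16$ in absolute value for some $\tau\le T$ is at most $2Te^{-cN\delta^2/D}\to0$. Also $|f_{0,-I}|\le\delta/4$ on $Q$.

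Markov's inequality now shows that, with probability tending to one, for every $\tau\le T$,
$$\operatorname{Leb}\{x'\in Q:|f^{(\tau)}-u|>\delta/2\}\le C\eta m.\tag{9}$$

Consider the following subsets of $Q$:
$$E_+=\{x_1\ge r/4,\ u=-\delta\},\qquad E_-=\{x_1\le-r/4,\ u=\delta\}.$$
Each has measure at least $cm$, with $c$ independent of $\eta$. We have $f_{0,-I}\ge\delta/32$ on $E_+$ and $f_{0,-I}\le-\delta/32$ on $E_-$. For small $\eta$, (9) makes $f^{(\tau)}$ negative on at least half of $E_+$ and positive on at least half of $E_-$.

For accuracy, the misclassified points give $\mathcal R\ge cm\delta$. For AUC, the misranked pairs give $\mathcal R\ge cm^2\delta$. Both bounds equal $c\delta^2=cT^{-2/q}$.

Since the full model is exact, $\widehat{\mathrm{VI}}-\mathrm{VI}=\mathcal R(f^{(\widehat\tau)})/(2\omega)+O_p(N^{-1/2})$. This proves the last claim. ∎

## 6 Conclusion and discussion

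For the Sobolev kernels of Theorem 3, root-$N$ estimation of AUC importance is possible exactly when $b\le4/5$. For accuracy the condition is $b\le2/3$. In these ranges warm-start and early stopping attain the optimal rate, although they may need more steps than prediction does.

Stronger assumptions can remove the obstruction. If $f(Z)$ has a bounded density, the AUC bound in Lemma 2 improves to $C\|e\|_2^2$, so squared-error guarantees suffice.

Several questions remain. Our upper bounds use a constant kernel and a stopping time that depends on $b$, so they do not address finite width or adaptation. The lower bound requires $s<p/2+1$, which includes the ReLU tangent kernel in every dimension. At $qb=2$ we obtain the root-$N$ rate but do not establish a limiting distribution.

## Appendix A. Lemmas for the upper bounds

### A.1 Proof of Lemma 1

We use the following consequence of the operator Bernstein inequality (Minsker, 2017). Suppose $v_i$ are i.i.d. vectors with $\|v_i\|^2\le D$, $D\ge1$ and $\mathbb E[v_i\otimes v_i]\preceq1$. Then $n^{-1}\sum_iv_i\otimes v_i$ is within $1/2$ of its mean in operator norm, except with probability $CDe^{-cn/D}$. Taking $v_i=(\Sigma+\lambda)^{-1/2}k_{Z_i}$ bounds $\mathbb P(\mathcal E^c)$.

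For $x\in[0,1]$ and $\tau\le T$,
$$(x+\lambda)(1-x)^{2T}\le2\lambda,\qquad xG_\tau(x)\le1,\qquad G_\tau(x)\le T.\tag{10}$$
Let $\widehat\Sigma_0$ and $\xi_0$ refer to the full model. For the reduced fit, two applications of (2) give
$$e_0=(1-\widehat\Sigma)^T\bigl[f_0-(1-\widehat\Sigma_0)^Tf_0-f\bigr],$$
$$e_1=G_T(\widehat\Sigma)\xi,\qquad e_2=(1-\widehat\Sigma)^TG_T(\widehat\Sigma_0)\xi_0.$$
For the full fit, take $e_0=-(1-\widehat\Sigma)^Tf$, $e_1=G_T(\widehat\Sigma)\xi$ and $e_2=0$.

The bracket has norm at most $2R$, and $\xi,\xi_0$ have norm at most $2$. Together with (10) and the definition of $\mathcal E$, this gives $\|\widehat f-f\|_{\mathcal H}\le CT$ and part (a).

Given the $Z_i$, the quantity $\langle G_\tau(\widehat\Sigma)\xi,v\rangle$ is a weighted sum of independent, centered, bounded residuals. On $\mathcal E$, the squared weights sum to
$$\frac1n\|\widehat\Sigma^{1/2}G_\tau(\widehat\Sigma)v\|_{\mathcal H}^2\le\frac2n\|(\widehat\Sigma+\lambda)^{-1/2}v\|_{\mathcal H}^2\le\frac4n|v|_*^2.$$
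For $\langle e_2,v\rangle$, condition instead on the $X_i$, which also determine $\mathcal E$. On $\mathcal E$, the squared weights sum to at most
$$\frac Tn\|(1-\widehat\Sigma)^Tv\|_{\mathcal H}^2\le\frac4n|v|_*^2.$$
Hoeffding's inequality proves (b). ∎

### A.2 Proof of Lemma 2

Fix $t>0$. For accuracy, splitting at $|e|=t$ gives the bound $\kappa t^2+\|e\|_2^2/t$.

For AUC, symmetry bounds the left side by $2\,\mathbb E[|\Delta f|\mathbf 1\{|\Delta f|\le2|e(Z)|\}]$. The event $|e(Z)|\le t$ contributes at most $8\kappa t^2$. For all $y$ and $u>0$,
$$\mathbb P(|f(Z')-y|\le u)^2\le\mathbb P(|\Delta f|\le2u)\le2\kappa u.$$
Conditioning on $Z$, the complementary event contributes at most
$$C\,\mathbb E\bigl[|e|^{3/2}\mathbf 1\{|e|>t\}\bigr]\le C\|e\|_2^2\,t^{-1/2}.$$
In both cases the bound is $C(t^2+\|e\|_2^2t^{2-q})$. Take $t=\|e\|_2^{2/q}$. ∎

### A.3 Proof of Lemma 3

The ratio in the definition of $S$ has absolute value at most $\min(L/6,1/|v|)$ on $[-6,6]$. It is at least $cL$ for $|v|\le1/L$. Hence $c_L\asymp L^{-3}$ and $0\le S'(u)\le CL(1+L|u|)^{-4}$ on $[-6,6]$. This gives the approximation bound, and shows that $|S|\le1$ and $|uS'|\le C$ on that interval.

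Let $H$ be a polynomial of degree at most $4L$ with $|H|\le1$ on $[-6,6]$. Bernstein's ellipse bound gives $|H(w)|\le e^{CL|\operatorname{Im}w|}$ for complex $|w|\le4$. For $k\le4L$ and $|u|\le3$, Cauchy's estimate on a circle of radius $k/(4L)$ then gives $|H^{(k)}(u)|\le(CL)^k$. Apply this to $S$ and $uS'$, and use
$$uS^{(k)}=(uS')^{(k-1)}-(k-1)S^{(k-1)}.\qquad∎$$

## Appendix B. Lemmas for the lower bounds

### B.1 Proof of Lemma 4

For accuracy, condition on $a_1,\dots,a_p$. The coefficient $a_0$ translates a measure of mass $(2r)^p$ by a uniform amount in $[-\gamma,\gamma]$. The weak-type Hardy–Littlewood maximal inequality gives $\mathbb P(\mathcal M>K)\le Cr^p/(\gamma K)$, as required.

For AUC, let $\mu_a$ be the image measure, and let $w_{a,t}$ be its convolution with the uniform density on $[0,t]$. Then
$$\|w_{a,t}\|_{L^2}^2\le t^{-1}(\mu_a\otimes\mu_a)\{|u-u'|\le t\}.$$
For $y\ne y'$, the variable $\gamma(\ell_a(y)-\ell_a(y'))$ has density at most $1/(2\gamma\|y-y'\|_\infty)$. Since $p\ge2$,
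$$\mathbb E_a\|w_{a,t}\|_{L^2}^2\le\frac{r^{2p}}\gamma\iint_{[-1,1]^{2p}}\frac{dy\,dy'}{\|y-y'\|_\infty}\le\frac{Cr^{2p}}\gamma.$$
Let $t\to0$. By Fatou's lemma and weak compactness in $L^2$, the measure $\mu_a$ almost surely has an $L^2$ density, and $\mathbb E_a\mathcal M^2\le Cr^{2p}/\gamma$. Markov's inequality finishes the proof. ∎

### B.2 Proof of Lemma 5

Take a smooth, even $\varphi\ge0$ supported in $[-\frac12,\frac12]$ with $\int\varphi^2=1$. Let $\nu_1$ be the density with characteristic function $\widehat\nu_1=\varphi*\varphi$. Set $\nu_0(\theta)=\nu_1(\theta)(1+\cos2\theta)$. This is a density because $\widehat\nu_1(2)=0$, and
$$\widehat\nu_0(t)=\widehat\nu_1(t)+\tfrac12\widehat\nu_1(t+2)+\tfrac12\widehat\nu_1(t-2)\ge\widehat\nu_1(t)\ge0.$$
By the Paley–Wiener theorem, $\nu_1$ is entire and $|\nu_1(\theta+iy)|\le C_j(1+|\theta|)^{-j}e^{|y|}$ for every $j$.

*Part (a).* The characteristic functions $\phi_i(t)=\mathbb E\widehat\nu_i(t\psi(U))$ of $\Xi$ satisfy $\phi_0\ge\phi_1\ge0$. The first inequality is strict near $t=2/\psi(x)$ whenever $\psi(x)\ne0$. The same inequalities hold for $\phi_0^2$ and $\phi_1^2$, the characteristic functions of $\Xi-\Xi'$. Now use
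$$\mathbb E|V|=\frac1\pi\int_{\mathbb R}\frac{1-\mathbb E\cos tV}{t^2}\,dt.$$

*Part (b).* The likelihood $\mathcal L_Y(\theta)=\prod_l\frac12(1+Y_l(c_l+\theta u_l))$ is a polynomial in $\theta$. For real $x,v$ with $|x|\le1/2$, we have $|1+x+iv|\le1+x+v^2$. Summing over all sign vectors $Y$ therefore gives
$$\sum_Y|\mathcal L_Y(\theta+iy)|\le e^{\alpha y^2}\qquad(|\theta|\le\Theta).$$
Before normalization, the two mixture probabilities of $Y$ differ by
$$\operatorname{Re}\int_{-\Theta}^{\Theta}\mathcal L_Y(\theta)\,\nu_1(\theta)\,e^{2i\theta}\,d\theta.$$
Move the contour to the other three sides of the rectangle of height $1/(2\alpha)$. On those sides, the absolute integrand summed over $Y$ is at most
$$C_j(1+|\theta|)^{-j}e^{-y+\alpha y^2}\le C_j(1+|\theta|)^{-j}e^{-y/2}.$$
The top side contributes at most $Ce^{-1/(4\alpha)}$, and the vertical sides contribute at most $C_j\Theta^{-j}$. Normalizing each truncated mixture changes it in $\ell^1$ by the discarded prior mass, which is also at most $C_j\Theta^{-j}$. ∎
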